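\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\oN}{\overline{N}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf\Large Sharp dependence corrections for sequential FDR control when data streams share reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential step up and step down procedures that allow arbitrary dependence between $J$ data streams divide their step values by about $\log J$. We find the correction needed when the streams are built from independent reports, each read by at most $\Delta$ streams. The tests need only be marginally valid, and every pair of streams may be dependent. If $q\le 1/2$ and $J\ge\Delta/q$, a truncated sequential Benjamini--Hochberg (BH) procedure run at a level drawn uniformly from $[q/2,q]$ has false discovery rate (FDR) at most $q(\log\Delta+C)$, where $C$ is an absolute constant. At a fixed level, the worst case factor is instead asymptotic to $\log(\Delta/q)$ for $\Delta\ge3$. For general $J\ge\Delta\ge2$ we determine to first order the smallest factor attainable by any procedure that uses the $p$-values and rejects whatever BH rejects. Both asymptotic statements concern the regime in which the factor diverges but is $o(1/q)$. Existing open-ended procedures achieve the $\log\Delta+C$ bound without randomization, for both FDR and the false nondiscovery rate, if both levels lie in $[\Delta/J,1/8]$ and no stream is in an indifference zone.
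\end{abstract}

\section{Introduction}

The step up procedure of \citet[][hereafter BH]{BH95} controls the false discovery rate (FDR) of $J$ independent tests at its nominal level~$q$. Under arbitrary dependence the guarantee becomes $q\sum_{k\le J}1/k$ \citep{BY01}. \citet{GR08} showed that this is sharp, and found the corresponding constant for step down procedures. \citet{BS20} and \citet{HB24} carried the two bounds over to sequential data, and the latter authors applied theirs to a database of adverse drug reactions. For the BH step values the step down constant is the smaller one, but it too is asymptotic to $\log J$.

The dependence in such a database has an identifiable source. Each report concerns one patient and names a few drugs, so it enters a few of the streams. Any two common drugs are named together on some reports, so their streams are dependent. This suggests a model in which the reports are independent, each is read by at most $\Delta$ streams, and nothing else is assumed. The case $\Delta=1$ is independence and the case $\Delta=J$ is arbitrary dependence. We ask what the correction should be in between.

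For $J\ge\Delta/q$ the answer is $\log\Delta$, but whether a procedure attains it depends on its design. With fixed step values, truncated step up and step down procedures can inflate the FDR by a factor asymptotic to $\log(1/q)$ even when $\Delta=3$. Drawing the level at random, once, before sampling reduces the factor to $\log\Delta+O(1)$. No procedure based on the $p$-values that rejects whatever BH rejects can improve this to first order, as $\Delta\to\infty$ with $q\log\Delta\to0$. When every stream satisfies either its null or its alternative, stopping early to accept has the same effect as randomizing. We also treat $J<\Delta/q$, where $\Delta$ must be replaced by a larger, explicit quantity.

The closest earlier results concern other dependence classes. \citet{NF25} control FDR given a dependency graph. Their procedures reduce to Bonferroni's when the graph is complete, as it can be here with $\Delta=2$. \citet{Su18} proved the bound $q\{1+\log(1/q)\}$ for independent true nulls, and showed how false nulls can steer the threshold so as to approach it. \citet{CRW24} proved $q\{3.18+\log(1/q)\}$ under negative dependence. Our Theorem~\ref{thm:any} is an elementary bound of this kind and serves as a baseline. Gaussian dependence is studied by \citet{Lei26}. The e-BH procedure \citep{WR22} needs no correction, but it requires e-values in place of tests with given levels. Stopping it also requires a condition on the joint filtration, or a further adjustment \citep{WDR25}.

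Several of our tools are known. Concentration for families with bounded overlap follows from the inequality of \citet{Finner92}; see also \citet{GLSS15}. Stabilizing an algorithm with a random threshold is a device used by \citet{ILPS22}, and \citet{XR23} randomize multiple tests in a different way to gain power. Our lower bounds adapt the harmonic constructions of \citet{Hommel83} and \citet{GR08}. Concentration alone does not suffice for the upper bound. It controls a count of size~$k$ outside an event of probability about $e^{-k/\Delta}$, and this is below $q$ only when $k$ exceeds $\Delta\log(1/q)$. The main new step, Lemma~\ref{lem:shift}, controls counts \emph{conditionally on a true null being significant}. Such an event has probability of order $qk/J$ and may involve reports shared with every other stream. Nevertheless, averaged over the nulls and for $J\ge\Delta/q$, it moves the expected value of a count of size $k\ge\Delta$ by at most $O(\Delta\log(ek/\Delta))$.

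Section~\ref{sec:setup} gives the set up. Section~\ref{sec:open} treats procedures with type~I and~II guarantees, Section~\ref{sec:trunc} the randomized truncated procedure, and Section~\ref{sec:opt} optimality. Table~\ref{tab:dir} lists the results. Section~\ref{sec:app} returns to pharmacovigilance, Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\begin{table}[ht]
\centering
\caption{Guide to the bounds on $\fdr/q$ when $J\ge\Delta/q$}\label{tab:dir}
\medskip
\small
\begin{tabular}{l|c|c|c}
Procedure & Factor & Upper bound & Lower bound\\\hline
Fixed BH step values & $\log(\Delta/q)+5$ & Theorem~\ref{thm:any} & Theorem~\ref{thm:fixed}\\
Open-ended, no indifference zone & $\log\Delta+C$ & Theorem~\ref{thm:open} & not claimed\\
Truncated, randomized level & $\log\Delta+C$ & Theorem~\ref{thm:rand} & Theorem~\ref{thm:opt}
\end{tabular}
\end{table}

\section{Set up}\label{sec:setup}

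\subsection{Data Streams, Hypotheses, and Error Metrics}

Stream $j\in[J]=\{1,\ldots,J\}$ is a sequence $X_1^{(j)},X_2^{(j)},\ldots$ with parameter $\theta^{(j)}$, null hypothesis $H^{(j)}$, and alternative $G^{(j)}$. The null is \emph{true} if $\theta^{(j)}\in H^{(j)}$ and \emph{false} if $\theta^{(j)}\in G^{(j)}$. Otherwise the stream is in the \emph{indifference zone}.

Let $R$ be the number of rejections. The false discovery proportion $\fdp$ is the number of true nulls rejected divided by $R\vee1$, and $\fdr=E(\fdp)$. We write $R_n$ and $\fdp_n$ for their values at time~$n$. The false nondiscovery rate $\fnr$ is defined in the same way from the false nulls among the acceptances. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Shared Reports}

\begin{definition}\label{def:overlap}
The streams have \emph{overlap at most} $\Delta\in[J]$ if there are finitely many independent random elements $Z_r$, called reports, and index sets $\mA_1,\ldots,\mA_J$ such that stream~$j$ is a function of $(Z_r)_{r\in\mA_j}$ and each $r$ lies in at most $\Delta$ of the sets $\mA_j$.
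\end{definition}

Countably many reports are covered by pooling those read by the same set of streams. A stream may read any number of reports, in any order. In particular, one stream's past may reveal another's future. Our procedures do not need to know the sets $\mA_j$.

For a level $q\in(0,1)$, define the \emph{effective overlap}
\begin{equation}\label{kappa}
\kappa=\kappa(q)=\Delta\, s\log(es),\qquad\mbox{where}\quad s=1+\frac{\log(1/q)}{\log(eJ/\Delta)}.
\end{equation}
If $J\ge\Delta/q$ then $s\le2$, and so $\Delta\le\kappa\le4\Delta$.

\subsection{Test Statistics and Critical Values}\label{sec:stats}

We follow \citet{HB24}. Given nondecreasing step values $\bm\alpha$ and $\bm\beta$, stream~$j$ has a statistic $\Lambda^{(j)}(n)$ and critical values $A_1^{(j)}\le\cdots\le A_J^{(j)}<B_J^{(j)}\le\cdots\le B_1^{(j)}$ such that, for all $k\in[J]$,
\begin{align}
P(\Lambda^{(j)}\mbox{ reaches }[B_k^{(j)},\infty)\mbox{ before }(-\infty,A_1^{(j)}])&\le\alpha_k\quad\mbox{if $H^{(j)}$ is true},\label{typeI}\\
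P(\Lambda^{(j)}\mbox{ reaches }(-\infty,A_k^{(j)}]\mbox{ before }[B_1^{(j)},\infty))&\le\beta_k\quad\mbox{if $H^{(j)}$ is false}.\label{typeII}
\end{align}
A \emph{truncated, rejective} procedure has no lower boundaries. It requires only \eqref{typeI}, for crossings up to a fixed time~$\oN$. The \emph{BH step values} at level $q$ are $qk/J$.

Let $p_j=\alpha_k$ for the least $k$ such that the event in \eqref{typeI} occurs, and let $p_j=1$ if there is none. Then $p_j$ is a function of stream~$j$ alone, and
\begin{equation}\label{valid}
P(p_j\le t)\le t\quad\mbox{for all $t\ge0$ if $H^{(j)}$ is true.}
\end{equation}
Define $p_j'$ from \eqref{typeII} in the same way.

Following \citet{BR08}, call the rejections of a procedure \emph{self-consistent} if, at each time $n$, every null rejected so far has $p_j\le\alpha_{R_n}$. Self-consistent acceptances are defined likewise from $p_j'$ and $\bm\beta$. The generic sequential step down procedure \citep{Bartroff18,HB24} has both properties. It makes its $r$th rejection only when the statistic is at least $B_r^{(j)}$, and it accepts at once any stream that falls to $A_1^{(j)}$. Acceptances are symmetric. The rejections of its truncated version are self-consistent for the same reason.

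\section{Procedures controlling type I and II error metrics}\label{sec:open}

\subsection{A bound for all self-consistent procedures}

\begin{theorem}\label{thm:any}
Suppose the streams have overlap at most $\Delta$. Let $q_0,q\in(0,1)$ and $K\ge1$, and suppose $\alpha_k\le q_0k/J$ for $k<K$ and $\alpha_k\le qk/J$ for $k\ge K$. Any procedure with self-consistent rejections satisfies
\begin{equation}\label{any.bd}
E\Big(\sup_n\fdp_n\Big)\le q_0(1+\log K)+q\left\{1+\Big(\frac{\Delta}{qK}\Big)^{1/3}\right\}^2.
\end{equation}
In particular, with the BH step values at level $q$,
\begin{equation}\label{any.BH}
\fdr\le q\left\{\log\big(J\wedge(\Delta/q)\big)+5\right\}.
\end{equation}
The same bounds hold for false nondiscoveries if the acceptances are self-consistent and $\bm\beta$ replaces $\bm\alpha$.
\end{theorem}

\subsection{Open-ended procedures}

For a procedure that controls both types of error, the term $\log(1/q)$ in \eqref{any.BH} can be removed.

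\begin{theorem}\label{thm:open}
Suppose the streams have overlap at most $\Delta$ and none is in the indifference zone. Let $\bm\alpha$ and $\bm\beta$ be the BH step values at levels $q_1,q_2\in(0,1/8]$. If a procedure has self-consistent rejections and acceptances, and decides every hypothesis with probability one, then
\[
\fdr\le q_1\{\log\kappa(q_1)+C\}\qquad\mbox{and}\qquad\fnr\le q_2\{\log\kappa(q_2)+C\}.
\]
\end{theorem}

This covers the open-ended step down procedure, unmodified, whenever it terminates with probability one. No relation between $q_1$ and $q_2$ is required.

\section{Truncated, rejective procedures}\label{sec:trunc}

\subsection{The randomized sequential step up procedure}

In this section the marginal distributions of the streams that are not true nulls are unrestricted. Suppose each stream has a test at every level~$t$, with critical value $B^{(j)}(t)$ nonincreasing in $t$ and
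$P(\max_{n\le\oN}\Lambda^{(j)}(n)\ge B^{(j)}(t))\le t$ if $H^{(j)}$ is true. Put
\[
p_j(n)=1\wedge\inf\Big\{t:\max_{n'\le n}\Lambda^{(j)}(n')\ge B^{(j)}(t)\Big\},\qquad p_j=p_j(\oN).
\]
Then $p_j(n)$ is nonincreasing in $n$ and \eqref{valid} holds. These are the only properties we use. Given $0<q_0\le q$, $K\ge1$, and $\eps\in(0,1/2]$, the procedure is as follows.

\begin{enumerate}
\item Draw $\xi$ uniformly from $[1-\eps,1]$, independently of the data. Set $\alpha_k=\xi q_0k/J$ for $k<K$ and $\alpha_k=\xi qk/J$ for $k\ge K$.
\item At each time $n\le\oN$, update $p_j(n)$ for the active streams. A stream that has stopped keeps its last value.
\item Let $R_n$ be the largest $k$ such that at least $k$ of the $J$ current values are at most $\alpha_k$, or $0$ if there is none. If $R_n\ge1$, reject and stop every active stream whose value is at most $\alpha_{R_n}$.
\item After time $\oN$, accept the remaining nulls.
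\end{enumerate}
When $q_0=q$, this is the BH procedure at level $\xi q$, run sequentially.

\subsection{FDR control}

For $x\ge1$ let $\omega(x)=x^{-1/2}\log(ex)$.

\begin{theorem}\label{thm:rand}
Suppose the streams have overlap at most $\Delta$, $q\le1/2$, and $K\ge\kappa=\kappa(q)$. The randomized sequential step up procedure satisfies
\begin{equation}\label{rand.bd}
\fdr\le q_0(1+\log K)+q\left\{1+\frac{C}{\eps}\,\omega\Big(\frac K\kappa\Big)\right\}.
\end{equation}
In particular, with $q_0=q$,
\begin{equation}\label{rand.BH}
\fdr\le q(\log\kappa+C/\eps).
\end{equation}
If $J\ge\Delta/q$, then $\log\kappa$ may be replaced by $\log\Delta$ in \eqref{rand.BH}.
\end{theorem}

The bound \eqref{rand.bd} lets us confine the correction to the first $O(\Delta)$ step values.

\begin{corollary}\label{cor:free}
For each $\eta\in(0,1/4]$ there is a constant $C_\eta$ with the following property. If $q_*\le1/2$ and $J\ge2\Delta/q_*$, the procedure can be tuned so that $\fdr\le q_*$ under overlap at most $\Delta$, and so that it rejects everything rejected by the BH procedure applied to $p_1,\ldots,p_J$ at level $(1-3\eta)q_*$, whenever the latter makes at least $C_\eta\Delta$ rejections.
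\end{corollary}

\section{Optimality}\label{sec:opt}

For lower bounds it is enough to take $\oN=1$, so that the data are the $p$-values. The \emph{worst case FDR} of a procedure is the supremum of its FDR over all sets of true nulls and all laws of $(p_1,\ldots,p_J)$ that satisfy \eqref{valid} and have overlap at most $\Delta$. In the limits below, $J$, $\Delta$, and $q$ may all vary.

\subsection{Fixed step values}

\begin{theorem}\label{thm:fixed}
Let $3\le\Delta\le J$ and $L=\log(J\wedge(\Delta/q))$, and suppose $L\to\infty$ and $qL\to0$. Let $\alpha_1<\cdots<\alpha_J<1$ be nonrandom, with $\alpha_k\ge qk/J$ for all $k$. Then the step up and step down procedures with these step values both have worst case FDR at least $(1-o(1))qL$. For the BH step values, both have worst case FDR $(1+o(1))qL$.
\end{theorem}

Thus for $\Delta=3$ and $J\ge3/q$, the worst case inflation of BH is unbounded as $q\to0$, while that of its randomized version is bounded.

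\subsection{Arbitrary procedures}

Consider all procedures, randomized or not, that take the $p$-values as input and always reject whatever the step down procedure with BH step values at level $q$ rejects. They may depend on $J$, $\Delta$, and $q$. Let $D^*(J,\Delta,q)$ be the infimum of their worst case FDRs, divided by $q$.

\begin{theorem}\label{thm:opt}
Let $2\le\Delta\le J$ and $L=\log(J\wedge\kappa(q))$. If $L\to\infty$ and $qL\to0$, then
\[
D^*(J,\Delta,q)=(1+o(1))\log\big(J\wedge\kappa(q)\big).
\]
The same holds if ``step up'' replaces ``step down'' in the definition of $D^*$.
\end{theorem}

In this regime, $D^*\sim\log\Delta$ when $J\ge\Delta/q$, and $D^*\sim\log J$ when $\Delta=J$. Some condition on $J$ is needed for the first statement: if $\Delta=2$ and $J=\lceil\log(1/q)\rceil$, then $D^*\sim\log J$, exactly as under arbitrary dependence.

\begin{remark}\label{rem:K}
The order $\Delta$ in Corollary~\ref{cor:free} is also necessary. Suppose $\Delta\ge2$, $J\ge32\Delta$, and $q(1+\log\Delta)\le1/64$. If a procedure based on the $p$-values includes the step down BH rejections at level $q$ whenever there are at least $K_0\in[J]$ of them, then its worst case FDR is at least $(q/2)\log(\lfloor\Delta/2\rfloor/K_0)$. See Appendix~\ref{app:opt}.
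\end{remark}

\section{Application: pharmacovigilance databases}\label{sec:app}

Suppose that reports arrive as a marked Poisson process, where the mark lists the patient's drugs and reactions, and that stream~$j$ consists of the reports naming drug~$j$. The subprocesses belonging to different drug lists are independent. Definition~\ref{def:overlap} therefore holds with $\Delta$ equal to the largest possible number of monitored drugs on a report, whatever the pattern of co-prescription. Alternatively, if reactions are independent given the drug lists and the tests are conditionally valid, one can condition on the lists and read $\Delta$ from the database.

Null reporting rates must be fixed in advance. If they are estimated from the reports being monitored, every stream reads every report. In the Yellow Card analysis of \citet{HB24} many drugs lie between the two hypotheses, so Theorems~\ref{thm:any} and~\ref{thm:rand} are the relevant ones.

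The constants that our proofs give in Theorems~\ref{thm:open} and~\ref{thm:rand} are large. Those theorems identify the rate, and do not yield better numerical step values at the $J=1800$ of that analysis. Theorem~\ref{thm:any} can be used directly when many discoveries are expected. For $\Delta=4$, the choice $q=.05$, $K=2160$, $q_0=.00125$ gives $\fdr\le.10$ for every $J$. At $J=10^5$, the Guo--Rao correction at this level gives step values below $.012k/J$. Ours are more than four times larger for $k\ge2160$, and are smaller before that.

\section{Conclusion}\label{sec:conc}

When dependence comes from shared reports and $J\ge\Delta/q$, the optimal correction is governed by the number of streams per report. Three questions remain open: the best additive constant in \eqref{rand.BH}, the optimal factor when type~II guarantees are available, and whether Theorem~\ref{thm:open} has a randomized version that allows streams in the indifference zone.

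\section*{Appendix}
\appendix

\section{Conditioning on a typical stream}

Assume overlap at most $\Delta$, and let $\mF_j=\sigma(Z_r:r\in\mA_j)$. The inequality of \citet{Finner92} states that, for nonnegative $\mF_j$-measurable $f_j$,
\begin{equation}\label{finner}
E\prod_{j}f_j\le\prod_j\big(Ef_j^\Delta\big)^{1/\Delta}.
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{lem:mgf}
Let $g_j$ be $\mF_j$-measurable with $|g_j|\le1$ and $Eg_j=0$, and let $v=\sum_jEg_j^2$. Then, for real $\lambda$,
\[
E\exp\Big(\frac\lambda\Delta\sum_jg_j\Big)\le\exp\Big\{\frac v\Delta\big(e^{|\lambda|}-1-|\lambda|\big)\Big\},\qquad\mbox{and}\qquad\var\Big(\sum_jg_j\Big)\le\Delta v.
\]
\end{lemma}

\begin{proof}
Apply \eqref{finner} to $f_j=e^{\lambda g_j/\Delta}$, and use $Ee^{\lambda g_j}\le1+(e^{|\lambda|}-1-|\lambda|)Eg_j^2$. Comparing second order terms as $\lambda\to0$ gives the variance bound.
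\end{proof}

\begin{lemma}\label{lem:anova}
For any square integrable function $f$ of the reports, $\sum_i\var(E[f|\mF_i])\le\Delta\var(f)$.
\end{lemma}

\begin{proof}
This is dual to the variance drop lemma of \citet{MB07}. Write $f-Ef=\sum_{B\ne\emptyset}f_B$ in the orthogonal decomposition of \citet{ES81}, indexed by sets $B$ of reports. Then $\var(E[f|\mF_i])=\sum_{\emptyset\ne B\subseteq\mA_i}Ef_B^2$. Each nonempty $B$ is contained in at most $\Delta$ of the $\mA_i$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $N=\sum_jI_j$, where $I_j$ is an $\mF_j$-measurable indicator, and let $x=EN$. Let $E_i\in\mF_i$ satisfy $P(E_i)\le\pi\le1$ for all $i\in[J]$. Then, for every $\lambda>0$,
\[
\sum_iE\Big(\one_{E_i}\big|E[N|\mF_i]-x\big|\Big)\le J\pi\,\frac\Delta\lambda\left\{\log\frac{2e}\pi+\frac{xe^\lambda}{J}\right\}.
\]
\end{lemma}

\begin{proof}
Let $g_{ij}=E[I_j|\mF_i]-EI_j$ and $\sigma_i^2=\sum_jEg_{ij}^2$. Applying Lemma~\ref{lem:anova} to each $I_j$ gives
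\begin{equation}\label{sigma}
\sum_i\sigma_i^2\le\Delta\sum_j\var(I_j)\le\Delta x.
\end{equation}
Now fix $i$. Since the reports are independent, $g_{ij}$ depends only on those in $\mA_i\cap\mA_j$. So Lemma~\ref{lem:mgf} applies to $\sum_jg_{ij}=E[N|\mF_i]-x$. With $W=(\lambda/\Delta)|E[N|\mF_i]-x|$, it gives
\[
Ee^W\le b:=2\exp(\sigma_i^2e^\lambda/\Delta).
\]
By Jensen's inequality conditionally on $E_i$, and because $p\log(eb/p)$ increases on $(0,1]$,
\[
E(\one_{E_i}W)\le P(E_i)\log\frac b{P(E_i)}\le\pi\log\frac{eb}\pi=\pi\Big(\log\frac{2e}\pi+\frac{\sigma_i^2e^\lambda}\Delta\Big).
\]
Sum over $i$ and use \eqref{sigma}.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $Y_j$ be real and $\mF_j$-measurable. Put $S(w)=\#\{j:Y_j\le w\}$, $\mu(w)=ES(w)$, and
\[
\Gamma(T)=\sup_w\big|S(w)\wedge T-\mu(w)\wedge T\big|.
\]
Let $E_i\in\mF_i$ satisfy $P(E_i)\le\pi$, where $q\Delta/J\le\pi\le1$. Then, for $T\ge\kappa=\kappa(q)$,
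\[
\sum_iE\big(\one_{E_i}\Gamma(T)\big)\le34\,J\pi\,T\,\omega(T/\kappa).
\]
\end{lemma}

\begin{proof}
We first reduce to finitely many counts. Give each stream a private uniform report $U_j$, which does not increase the overlap, and put
\[
\widetilde Y_j=\mu(Y_j-)+U_j\{\mu(Y_j)-\mu(Y_j-)\},\qquad N(x)=\#\{j:\widetilde Y_j\le x\}.
\]
Up to the factor $J$, this is the distributional transform for the average distribution function $\mu/J$ \citep{Ru09}. Hence $EN(x)=x$ on $[0,J]$, and almost surely $S(w)=N(\mu(w))$ for all $w$.

Let $T'=T\wedge J$. Then $\Gamma(T)\le\sup_{0\le x\le T'}|N(x)-x|$. This is clear for those $w$ with $\mu(w)\le T'$, and for the others $T'=T$ and $S(w)\ge N(T)$. Let $\gamma=(\kappa/T)^{1/2}\le1$, $n=\lceil1/\gamma\rceil\le2/\gamma$, and $x_l=lT'/n$. Write $M_{il}=E[N(x_l)|\mF_i]$. By monotonicity of $N$, for each $i$,
\begin{equation}\label{three}
\Gamma(T)\le\gamma T+\sum_{l=1}^n|M_{il}-x_l|+\max_{l\le n}|N(x_l)-M_{il}|.
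\end{equation}

For the second term, use Lemma~\ref{lem:shift} with $\lambda=\log(eJ/T')\ge1$. Since $\Delta\le T'\le T$,
\begin{gather*}
\log(2e/\pi)+x_le^\lambda/J\le5\log\{eJ/(q\Delta)\}=5s\log(eJ/\Delta),\\
\log(eJ/\Delta)/\lambda\le\log(eT/\Delta)\le2\log(es)\log(eT/\kappa).
\end{gather*}
The last step uses $\kappa/\Delta\le s^2$. Therefore, for each $l$,
\begin{equation}\label{delta}
\sum_iE(\one_{E_i}|M_{il}-x_l|)\le J\pi\delta,\qquad\mbox{where}\quad\delta=10\kappa\log(eT/\kappa)\le10T.
\end{equation}

For the third term, condition on $\mF_i$. The other reports remain independent, so Lemma~\ref{lem:mgf} applies conditionally, with $v\le M_{il}\le M_{in}$ and $\lambda=\pm\gamma$. Since $e^\gamma-1-\gamma\le\gamma^2$, summing these $2n$ bounds and using Jensen's inequality gives
\[
E\Big[\max_{l\le n}|N(x_l)-M_{il}|\,\Big|\,\mF_i\Big]\le\frac\Delta\gamma\log(2n)+\gamma M_{in}.
\]
By \eqref{delta}, $\sum_iE(\one_{E_i}M_{in})\le11J\pi T$. Multiplying \eqref{three} by $\one_{E_i}$ and summing over $i$, we obtain
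\[
\sum_iE(\one_{E_i}\Gamma(T))\le J\pi\Big\{\gamma T+n\delta+\frac\Delta\gamma\log(2n)+11\gamma T\Big\}.
\]
Since $\Delta/\gamma\le\kappa/\gamma=\gamma T$, the four terms are at most $1$, $20$, $2$, and $11$ times $\gamma T\log(eT/\kappa)=T\omega(T/\kappa)$.
\end{proof}

\section{Proofs of the upper bounds}

For a level $q$, let $V(u)$ be the number of true nulls with $p_j\le qu/J$. By \eqref{valid}, $EV(u)\le qu$. For $0<a\le u\le b$ we have $V(u)/u\le V(b)/b+\int_a^bV(v)v^{-2}\,dv$, which gives the familiar harmonic bound
\begin{equation}\label{harm}
E\sup_{a\le u\le b}\frac{V(u)}u\le q\Big(1+\log\frac ba\Big).
\end{equation}
In Lemma~\ref{lem:unif}, take $E_i=\{p_i\le qu/J\}$ for true nulls and $E_i=\emptyset$ otherwise. If $q\le1/2$, then for any choice of the $Y_j$,
\begin{equation}\label{key}
E\{V(u)\Gamma(T)\}\le34\,qu\,T\,\omega(T/\kappa)\qquad\mbox{for $\Delta\le u\le2J$ and $T\ge\kappa$.}
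\end{equation}

\subsection{Proof of Theorem~\ref{thm:any}}

By self-consistency and \eqref{harm} at level $q_0$, the times at which $R_n<K$ contribute at most $q_0(1+\log K)$. At all other times, $\fdp_n\le\sup_{u\ge K}V(u)/u$. Let $h=\{\Delta/(qK)\}^{1/3}$ and $u_l=K(1+h)^l$. Lemma~\ref{lem:mgf} gives $\var\,V(u)\le\Delta qu$. Hence
\begin{align*}
E\sup_{u\ge K}\frac{V(u)}u&\le(1+h)E\sup_{l\ge1}\frac{V(u_l)}{u_l}\le(1+h)\Big\{q+\Big(\sum_{l\ge1}\frac{\Delta q}{u_l}\Big)^{1/2}\Big\}\\
&=(1+h)\Big\{q+\Big(\frac{\Delta q}{Kh}\Big)^{1/2}\Big\}=q(1+h)^2.
\end{align*}
This proves \eqref{any.bd}. For \eqref{any.BH}, take $q_0=q$ and $K=\Delta/q$, or use \eqref{harm} on $[1,J]$ if $J<\Delta/q$. The argument for acceptances is the same, with $p_j'$ and the false nulls.\qed

\subsection{Proof of Theorem~\ref{thm:open}}

By symmetry it suffices to bound the FDR. Let $q=q_1$, $\kappa=\kappa(q)$, and $a_l=2^l\kappa$ for $l\ge0$, and let $m_1$ be the number of false nulls. When $R\ge1$ we have $\fdp\le V(R)/R$. By \eqref{harm}, the events $\{R\le\kappa\}$ and $\{m_1/2\le R\le2m_1\}$ together contribute at most $q(\log\kappa+2+\log4)$. Two cases remain. In each we apply \eqref{key} to a count of events, by taking $Y_j=0$ if stream $j$ is counted and $Y_j=1$ otherwise.

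Suppose first that $\kappa<R<m_1/2$. Then more than $m_1/2$ false nulls are accepted, and each has $p_j'\le q_2$. The number of false nulls with $p_j'\le q_2$ has mean at most $m_1/8$. For this count, therefore, $\Gamma(m_1)\ge m_1/4$. This case contributes at most
\[
\sum_{l:\,a_l<m_1/2}E\Big\{\frac{V(a_{l+1})}{a_l}\cdot\frac{4\Gamma(m_1)}{m_1}\Big\}\le Cq\log(em_1/\kappa)\,\omega(m_1/\kappa)\le Cq.
\]

Suppose next that $R>\kappa\vee2m_1$, and say $R\in(a_l,a_{l+1}]$. No stream is in the indifference zone, so $V(a_{l+1})\ge R-m_1>a_l/2$. On the other hand, $EV(a_{l+1})\le a_l/4$. Writing $\Gamma_l$ for the deviation built from the count $V(a_{l+1})$, we have $\Gamma_l(a_l)\ge a_l/4$. This case contributes at most
\[
\sum_{l:\,a_l<J}E\Big\{\frac{V(a_{l+1})}{a_l}\cdot\frac{4\Gamma_l(a_l)}{a_l}\Big\}\le Cq\sum_{l\ge0}\omega(2^l)\le Cq.
\]
Adding the contributions proves the theorem.\qed

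\subsection{Proofs of Theorem~\ref{thm:rand} and Corollary~\ref{cor:free}}

\emph{Step 1: stopping streams has no effect.} We claim that the nulls rejected by time $n$ are those rejected by the step up procedure applied to $p_1(n),\ldots,p_J(n)$. Assume this at time $n-1$. With or without stopping, the number of rejections at time $n$ is at least $R_{n-1}$, because the values cannot increase. For a stopped stream, both the stored and the updated value are at most $\alpha_{R_{n-1}}$. So for every $k\ge R_{n-1}$ the number of values at most $\alpha_k$ is the same in both versions, and the claim follows by induction.

By \eqref{harm} at level $q_0$, the event $\{R<K\}$ contributes at most $q_0(1+\log K)$ to the FDR. It remains to treat $\{R\ge K\}$.

\medskip\noindent
\emph{Step 2: a threshold that does not depend on the data.} Let $Y_j=Jp_j/q$, and define $S$, $\mu$, and $\Gamma$ as in Lemma~\ref{lem:unif}. Put
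\[
U=\max\{u\ge0:S(u)\ge u/\xi\},\qquad\rho(v)=2\wedge\max_{w\ge v}\frac{S(w)}w\quad(v>0).
\]
Define $U^\circ$ and $\rho^\circ$ in the same way from $\mu$. The maxima exist because $S$ and $\mu$ are bounded, nondecreasing, and right continuous. Both $U$ and $U^\circ$ are at most $J$. Since $1/\xi\le2$,
\begin{equation}\label{equiv}
U\ge v\iff\rho(v)\ge1/\xi,\qquad U^\circ\ge v\iff\rho^\circ(v)\ge1/\xi.
\end{equation}

On $\{R\ge K\}$, $R$ is the largest $k$ with $S(\xi k)\ge k$, so $U\ge\xi R$. Conversely, $r=S(U)$ satisfies $\xi r\ge U$, and hence $S(\xi r)\ge r$ and $r\le R$. Thus $U=\xi R\ge K/2$, and $\fdp=V(U)/R\le V(U)/U$.

Let $u_0=U^\circ\vee(K/2)$. It is a function of $\xi$ alone, so $E\{V(u_0)/u_0\}\le q$.

\medskip\noindent
\emph{Step 3: comparing the two thresholds.} The variation of $v\mapsto V(v)/v$ is dominated by the measure
\[
\nu(dv)=\frac{dV(v)}v+\frac{V(v)}{v^2}\,dv,
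\]
which does not depend on $\xi$. Therefore
\[
\frac{V(U)}U\le\frac{V(u_0)}{u_0}+\nu\big((U\wedge u_0,\,U\vee u_0]\big).
\]
When $U\ge K/2$, every $v$ in this interval lies in $(K/2,J]$ and satisfies exactly one of $U\ge v$ and $U^\circ\ge v$. The density of $1/\xi$ is at most $1/\eps$. By \eqref{equiv}, given the data, the probability that exactly one holds is at most $|\rho(v)-\rho^\circ(v)|/\eps$. Integrating over $\xi$ first gives
\begin{equation}\label{compare}
E(\fdp\,\one\{R\ge K\})\le q+\frac1\eps\,E\int_{(K/2,J]}|\rho-\rho^\circ|\,d\nu.
\end{equation}

\medskip\noindent
\emph{Step 4: summing over scales.} Let $a_l=2^{l-1}K$ for $l\ge0$. Then $\nu((a_l,a_{l+1}])\le3V(a_{l+1})/a_{l+1}$. For $v>a_l$,
\[
|\rho(v)-\rho^\circ(v)|\le\sup_{w\ge v}\frac{|S(w)\wedge2w-\mu(w)\wedge2w|}w\le\sum_{m\ge l}\frac{\Gamma(4a_m)}{a_m}.
\]
The last step holds because $2w\le4a_m$ for $w\in[a_m,a_{m+1}]$, and further truncation cannot increase a difference. Only those $l$ with $a_l<J$ matter in \eqref{compare}. For them, \eqref{key} applies with $u=a_{l+1}$ and $T=4a_m$. The expected integral in \eqref{compare} is therefore at most
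\[
Cq\sum_{l\ge0}\sum_{m\ge l}\omega(2^{m+1}K/\kappa)\le Cq\,\omega(K/\kappa),
\]
where we used $\omega(2^mx)\le(1+m)2^{-m/2}\omega(x)$ for $x\ge1$. This proves \eqref{rand.bd}. When $q_0=q$ the procedure does not depend on $K$, and taking $K=\kappa$ gives \eqref{rand.BH}.

\medskip
For Corollary~\ref{cor:free}, take
\[
q=(1-2\eta)q_*,\qquad\eps=\eta,\qquad K=C_\eta\Delta,\qquad q_0=\eta q_*/(1+\log K).
\]
Then $q_0\le q$ and $J\ge\Delta/q$, so $\kappa\le4\Delta$. With $C$ as in \eqref{rand.bd}, choose $C_\eta\ge4$ so that $C\omega(x)\le\eta^2$ for all $x\ge C_\eta/4$. Then $\fdr\le\eta q_*+(1-2\eta)(1+\eta)q_*\le q_*$. Also $\alpha_k\ge(1-3\eta)q_*k/J$ for $k\ge K$, which gives the comparison with BH.\qed

\section{Proofs of the optimality results}

\subsection{The true nulls}

Both constructions use the same true nulls. Fix $\eta\in(0,1/8]$, an integer $d\ge1$, and a set of \emph{levels} $k\in[J]$ containing~$1$. Let $g_k$ be the gap between $k$ and the previous level, with $g_1=1$. Put
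\[
c_k=d\wedge\lceil\eta k\rceil,\qquad\pi_k=\frac{qdg_k}{Jc_k}.
\]
In both uses we will have $\pi_k\le q$. There are $m_1$ false nulls, where $m_1+d\le\eta J/4$. Divide the true nulls into $n_0=\lfloor(J-m_1)/d\rfloor$ blocks of size~$d$, and give those left over the $p$-value~$1$. Then $(1-\eta/4)J\le n_0d\le J$.

For each block $b$ and level $k$, create independent reports as follows: a uniformly random subset of the block of size $c_k$, and $h_k\ge1$ \emph{switches}, each on with probability $\pi_k^{1/h_k}$. Every member of the block reads these reports. The pair $(b,k)$ is \emph{active} if all its switches are on. A member of block $b$ has $p$-value $qk/J$ for the least $k$ such that $(b,k)$ is active and its subset contains that member. If there is no such $k$, its $p$-value is~$1$. Condition \eqref{valid} holds because, for every level $k$,
\[
P(p_j\le qk/J)\le\sum_{k'\le k}\pi_{k'}c_{k'}/d=qk/J.
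\]

Let $\tau$ be the expected number of switches that are on. Let $E_{bk}$ be the event that the switches of $(b,k)$ are on and all others are off. These events are disjoint and, if $\tau\le2\eta$,
\begin{equation}\label{Ebk}
\sum_bP(E_{bk})\ge(1-\tau)n_0\pi_k\ge(1-2\eta)(1-\eta/4)\,\frac{qg_k}{c_k}.
\end{equation}
On $E_{bk}$, exactly $c_k$ true nulls have $p$-value $qk/J$ and the others have $p$-value~$1$.

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $\eta=\{q(1+L)\}^{1/2}\vee L^{-1}$, so that $\eta\to0$ and $\eta J\to\infty$. Put
\[
d=\lfloor(\Delta-1)/2\rfloor\wedge\lfloor\eta J/16\rfloor,\qquad K=\lfloor(\eta d/q)\wedge(\eta J/16)\rfloor.
\]
Eventually $d\ge\eta\Delta/32$, so $c\eta^2e^L\le K\le e^L$ and $\log K\sim L$. Use the levels $1,\ldots,K$ with $h_k=1$, and let $m_1=K+d+1$. Eventually $m_1+d\le\eta J/4$, and
\[
\tau\le q\sum_{k\le K}\frac1{c_k}\le\frac{q(1+\log K)}\eta+\frac{qK}d\le2\eta.
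\]

False null $r\in[m_1]$ reads the switch of $(b,k)$ if $k<r\le k+c_k+1$. Its $p$-value is $1$ if any switch it reads is on, and $\alpha_r$ otherwise. Each switch is read by at most $2d+1\le\Delta$ streams.

On $E_{bk}$, the number of $p$-values at most $\alpha_r$ is at least $r$ for $r\le k$. It equals $k+c_k$ for $k\le r\le k+c_k+1$, and it is at most $r-1$ for all larger $r$. So it is at least $r$ exactly when $r\le k+c_k$. Both procedures therefore make $k+c_k\le(1+\eta)(k+1)$ rejections, of which $c_k$ are false. By \eqref{Ebk},
\[
\fdr\ge\frac{(1-2\eta)(1-\eta/4)}{1+\eta}\,q\sum_{k\le K}\frac1{k+1}=(1-o(1))qL.
\]
For the BH step values, \eqref{any.BH} is the matching upper bound.\qed

\subsection{Proofs of Theorem~\ref{thm:opt} and Remark~\ref{rem:K}}\label{app:opt}

\emph{Upper bound.} If $\kappa\ge J$, use the step up BH procedure and \eqref{harm}. Otherwise apply \eqref{rand.BH} at level $q'=q/(1-\eps)$ with $\eps=L^{-1/2}$. Since $\xi q'\ge q$, the procedure rejects whatever the step up BH procedure at level $q$ rejects, and hence whatever the step down one rejects. Since $\kappa(q')\le\kappa(q)$, its FDR is at most $(1+o(1))qL$.

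\medskip\noindent
\emph{Lower bound.} It suffices to treat the step down definition, which allows more procedures. Let $L'=\log(J\wedge s\Delta)$. By \eqref{kappa}, $L'\le L\le L'+\log(1+L')$, so $L'\sim L$. Let $\eta=\{q(1+L')\}^{1/2}\vee(1/L')$, which tends to $0$, and put
\[
d=\lfloor\Delta/2\rfloor\wedge\lfloor\eta J/8\rfloor,\qquad M=1\vee\left(\left\lfloor\frac{\log(1/q)}{3\log(J/d)}\right\rfloor\wedge\left\lfloor\frac{\eta J}{8d}\right\rfloor\right).
\]
Eventually $Md\le\eta J/8$ and $d\ge\eta\Delta/16$. The latter gives $\log(J/d)\le\log(eJ/\Delta)\log(16/\eta)$. Since $1\vee\lfloor x\rfloor\ge(1+x)/3$ for $x\ge0$, it follows that
\[
Md\ge\frac{c\,\eta\,(J\wedge s\Delta)}{\log(16/\eta)},\qquad\mbox{and so}\qquad\log(Md)\ge(1-o(1))L.
\]

Use the levels $1,2,\ldots,d,2d,3d,\ldots,Md$, with $h_k=\lceil k/d\rceil$ and $m_1=Md$. The $h$th switch of $(b,k)$ is also read by the false nulls $r$ with $(h-1)d<r\le hd$ and $r<k$. Each switch is then read by at most $2d\le\Delta$ streams. A false null has $p$-value $0$ if any switch it reads is on, and $p$-value $1$ otherwise.

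We check that $\tau\le2\eta$. The levels $k\le d$ contribute at most $q(1+\log d)/\eta\le\eta$. Levels $k>d$ exist only if $M\ge2$, and for them $\pi_k\le qd/(\eta J)\le q$. They have at most $(J/d)M^2$ switches in all, each on with probability at most $q^{1/M}\le(d/J)^3$. So they contribute at most $(Md/J)^2\le\eta$.

On $E_{bk}$, there are $k-1$ $p$-values equal to $0$ and $c_k$ equal to $qk/J$, and the rest equal $1$. The step down BH procedure rejects the first $k-1+c_k\le(1+\eta)k$ of these, and so does the procedure under consideration.

That procedure might also reject some nulls with $p$-value~$1$. To handle this, relabel the $J$ hypotheses by an independent uniform permutation. Condition on $E_{bk}$, on the observed $p$-values, and on the procedure's own randomization. The hypotheses with $p$-value $1$ are then in uniformly random order, and a fraction at least $f=1-\eta/4$ of them are true. If $t$ of them are rejected, the conditional mean of the FDP is at least
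\[
\frac{c_k+ft}{k-1+c_k+t}\ge\frac{fc_k}{k-1+c_k}\ge\frac{fc_k}{(1+\eta)k}.
\]
By \eqref{Ebk}, the FDR averaged over relabelings is at least
\begin{equation}\label{lower}
(1-4\eta)\,q\sum_k\frac{g_k}k\ge(1-4\eta)\,q\{\log(Md)-1\}\ge(1-o(1))qL.
\end{equation}
Some fixed relabeling attains at least this average, and its law has overlap at most $\Delta$. This proves Theorem~\ref{thm:opt}.

\medskip
For Remark~\ref{rem:K}, use the same construction with $\eta=1/8$, $d=\lfloor\Delta/2\rfloor$, and $M=1$. The assumptions there give $m_1+d\le\eta J/4$ and $\tau\le\eta$. On $E_{bk}$ the step down procedure makes at least $k$ rejections, so the argument applies to each level $k\ge K_0$. Restricting the sum in \eqref{lower} to $K_0\le k\le d$ gives $\fdr\ge(q/2)\log(d/K_0)$.\qed

\end{document}
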